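# THE EXACT AND THE OPTIMAL ERROR OF BI-CROSS-VALIDATION FOR LARGE ROTATED OR INCOHERENT MATRICES

Claude

*Autonomous unpublished manuscript*

We find the limiting expected error of bi-cross-validation (BCV) with no low rank model and no noise model. The held out and retained dimensions grow in proportion, the singular values have a limiting distribution, and the matrix is either randomly rotated or is incoherent with bounded norm. Let $\nu$ be the limiting singular value law of the retained block. We give the BCV error of the truncated SVD in closed form, at every positive threshold that is not an atom of $\nu$. We then consider all predictors that use the retained block and the retained parts of an entry's own row and column. After rotation, their least error is the aspect ratio of the retained block divided by the free Fisher information of $\nu$, even if the predictor knows the unrotated matrix. Without rotation, the same number is their minimax error over incoherent matrices with the given singular values. An explicit combination of ridge inverses comes arbitrarily close to it. We also determine exactly when it is zero, which gives an asymptotic converse to the self-consistency lemma of Owen and Perry.

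**1. Introduction.** A natural way to judge a model for a data matrix is to hide some entries and try to predict them. Owen and Perry (2009), extending Gabriel (2002), hide an $r\times s$ block $A$ of the $m\times n$ matrix

$$X=\begin{pmatrix}A&B\\ C&D\end{pmatrix}\tag{1.1}$$

and predict it by $B(\widehat D^{(k)})^+C$, where $\widehat D^{(k)}$ is the SVD of $D$ truncated to $k$ terms. Their self-consistency lemma says that this prediction is exact when $X$ and $D$ both have rank $k$.

Their error calculations, and those of Perry (2009), assume a signal of fixed rank plus white noise. Data need not look like that. In their microarray example BCV keeps 41 terms out of 133. This leaves two questions. What error does BCV report on a matrix with a general spectrum? And how small could that error be, if the truncated SVD were replaced by any other method?

Two devices from their paper are our starting point. They suggest rotating $X$ at random before holding anything out, and they consider predictions $Bg(D)C$ in which $g(D)$ is a regularized inverse. We let all dimensions grow in proportion and assume that the singular values of $X$ have a limiting distribution. With rotation we assume nothing else. Without it we assume that $X$ has bounded norm and is incoherent.

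Theorem 2 answers the first question with a closed form for the limiting expected error. Theorem 3, our main result, answers the second for predictors of $A_{ij}$ that use $D$, row $i$ of $B$ and column $j$ of $C$. Suppose that $D$ has limiting aspect ratio $c\ge1$ and that its symmetrized singular values have limit $\nu$ with density $\rho$. After rotation, the least mean squared error of such a predictor tends to

$$\frac{c}{\Phi(\nu)},\qquad\text{where}\quad \Phi(\nu)=\frac{4\pi^2}{3}\int\rho(x)^3\,dx+(c-1)^2\int\frac{\rho(x)}{x^2}\,dx.\tag{1.2}$$

The second term is omitted when $c=1$, and $\Phi=\infty$ when there is no density. The quantity $\Phi$ is the free Fisher information. Predictors of the form $Bg(D)C$ suffice to approach (1.2), but truncation inside a smooth part of the spectrum is strictly worse.

The paper is organized as follows. Section 2 fixes the setting and collects background. Section 3 derives an exact formula for ridge residuals and finds its limit. Section 4 treats the truncated SVD. Section 5 states the main theorem and constructs the predictor. Section 6 finds the cases in which (1.2) vanishes. Section 7 proves the lower bound, and Section 8 discusses what remains open.

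1.1. *Related methods.* Perry (2009) found the bias of BCV and the best holdout size for a signal of fixed rank in white noise. Owen and Wang (2016) adapted the method to factor analysis. Capponi and Stojnic (2024) use free probability to study completion of a missing block in an approximately low rank matrix.

Rotated BCV is closely related to generalized Nyström approximation. In that setting Lazzarino, Pearce and Pritchard (2026) obtained the square, unpenalized case of our Lemma 2. Our Lemma 4 is a two-sided analogue of the way Golub, Heath and Wahba (1979) derived generalized cross-validation by rotation. See Luo, Li and Sur (2024) for rotationally invariant regression designs. Combining ridge fits by cross-validation goes back to Breiman (1996).

Free Fisher information is due to Voiculescu (1998), and its rectangular version to Benaych-Georges (2005). Shlyakhtenko and Tao (2022) proved that, suitably normalized, it is monotone along principal minors. It also gives the Bayes error for denoising a fully observed matrix in Gaussian noise [Troiani et al. (2022); Pourkamali and Macris (2024)]. Our Lemma 7 is a form of that known result. Jekel (2022) relates classical and free conditional expectations for matrix models with convex potentials. Our lower bound must work without noise or convexity, because a rotated fixed matrix has no density at all.

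**2. Setting and background.**

2.1. *Holdouts and predictors.* The retained block $D$ is $p\times q$, with $p=m-r$ and $q=n-s$. By transposing we take $p\le q$. We consider a sequence of nonrandom matrices $X$, indexed by $p\to\infty$, with

$$\frac qp\to c,\qquad \frac rp\to\alpha,\qquad \frac sp\to\beta,\qquad \frac1p\sum_k\delta_{\sigma_k(X)}\to F\ \text{ weakly}.\tag{2.1}$$

Here $c,\alpha,\beta$ are positive and finite, and $F$ is a measure on $[0,\infty)$ of total mass $\min(1+\alpha,c+\beta)$. Assumption (2.1) holds throughout, and we put $\kappa=c-1$. Think of $X$ as the raw data divided by $\sqrt p$. The error of a prediction $\widehat A$, per entry and on the raw scale, is then

$$\mathcal R(\widehat A)=\frac{p}{rs}\,\mathbb E\|A-\widehat A\|_F^2 .$$

The expectation refers to one of two schemes.

**(R)** *Rotated BCV.* The partition (1.1) is applied to $O_LXO_R'$, where $O_L$ and $O_R$ are independent uniform orthogonal matrices. The large singular values of $X$ are unrestricted.

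**(U)** *Unrotated BCV.* The held out rows and columns are independent uniform random subsets, and $X$ is incoherent.

To define incoherence, write $\mathcal X=\left(\begin{smallmatrix}0&X\\X'&0\end{smallmatrix}\right)$, and call $\operatorname{diag}(aI_m,bI_n)$, with $a$ and $b$ fixed, a *block scalar*. The sequence $X$ is *incoherent* if its operator norm $\|X\|$ is bounded and, for each fixed $k$, the matrix $\mathcal X^k$ differs from a block scalar by entries that tend uniformly to zero. No rate is required. Normalized Hadamard matrices are incoherent. So, almost surely, are rotated copies of any bounded sequence satisfying (2.1), by concentration on the sphere.

A predictor is *entrywise* if $\widehat A_{ij}=\phi(B_i,C_j,D)$ for a measurable $\phi$, where $B_i$ is row $i$ of $B$ and $C_j$ is column $j$ of $C$. This class contains every $Bg(D)C$. It also contains both of Owen and Perry's predictors for the nonnegative matrix factorization, but not their type II predictor for the SVD.

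The *singular value law* of a $p\times q$ matrix $W=\sum_k\sigma_ku_kv_k'$ is the empirical distribution of the $2p$ numbers $\pm\sigma_k$. For odd $f$ we write $f(W)=\sum_kf(\sigma_k)u_kv_k'$. The letter $K$ denotes constants that do not depend on $p$.

2.2. *Corners of rotated matrices.* For $j\le k$, a $j\times k$ corner of a uniform orthogonal matrix of order $\ell$ has the law of $(ZZ')^{-1/2}Z_1$. Here $Z$ is a $j\times\ell$ standard Gaussian matrix and $Z_1$ holds its first $k$ columns. Standard Gaussian bounds [Davidson and Szarek (2001); Chen and Dongarra (2005)] give the following *corner bound*. If $k-j\ge\epsilon\ell$ and $\ell\to\infty$, then with probability tending to one the smallest singular value of the corner exceeds a positive constant depending only on $\epsilon$. Each of its negative moments is bounded for large $\ell$.

The next result is standard free probability, arranged in the form we need. Let $\mathbb C^+$ be the upper half-plane.

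THEOREM 1. *Under* (R), *the singular value law of $D$ converges weakly in probability to a nonrandom $\nu$. For $w\in\mathbb C^+$ put*

$$g_1=\int\frac{d\nu(x)}{w-x},\qquad g_2=g_1+\frac\kappa w,\qquad \omega_1=w+\frac{\alpha}{g_1},\qquad \omega_2=w+\frac{\beta}{g_2}.$$

*Then $\omega_1,\omega_2\in\mathbb C^+$, the map $w\mapsto w\omega_1(w)$ is one-to-one, and*

$$wg_1-1=\int\frac{x^2}{\omega_1\omega_2-x^2}\,dF(x).\tag{2.2}$$

PROOF. Let $W$ be the $m\times q$ matrix of retained columns. Write $\psi_W(z)=\lim p^{-1}\sum_k\sigma_k(W)^2/(z-\sigma_k(W)^2)$, and define $\psi_D$ and $\psi_X$ likewise.

First let $\|X\|$ be bounded. Uniform random projections are asymptotically free from independent matrices [Collins and Śniady (2006)]. A projection of normalized trace $a$ has $S$-transform $(1+u)/(a+u)$, and $S$-transforms multiply [Voiculescu (1987)]. So the limits exist and, for large $z$,

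$$\psi_D(z)=\psi_W\Big(z\,\frac{\psi_D(z)+1+\alpha}{\psi_D(z)+1}\Big),\qquad \psi_W(z)=\psi_X\Big(z\,\frac{\psi_W(z)+c+\beta}{\psi_W(z)+c}\Big).$$

Because $\psi_D(w^2)=wg_1-1=wg_2-c$, these say that

$$wg_1-1=\psi_W(w\omega_1)=\psi_X(\omega_1\omega_2).$$

Both $g_j$ have negative imaginary part, so $\omega_j\in\mathbb C^+$. A product of two points of $\mathbb C^+$ avoids $[0,\infty)$, so the identities extend analytically to all of $\mathbb C^+$.

In general, setting the singular values above $T$ to zero changes every block by a matrix of rank at most $(F[T,\infty)+o(1))p$. Existence of the limits and the identities follow on letting $T\to\infty$. Finally, $w\omega_1$ determines $wg_1$, and hence it determines $w^2=w\omega_1\cdot wg_1/(wg_1+\alpha)$. □

We write $y_j=-\operatorname{Im}g_j$, so that $y_2\ge y_1>0$.

2.3. *Free Fisher information.* For $\lambda$ in the slit plane $\mathbb C\setminus(-\infty,0]$, define

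$$h_\lambda(x)=\frac{x}{x^2+\lambda},\qquad M(\lambda)=\int\frac{d\nu(x)}{x^2+\lambda},\qquad L(\lambda)=\lambda M^2+\kappa M,\qquad f_\lambda=\frac{h_\lambda}{L(\lambda)}.$$

We always link $\lambda$ to $w\in\mathbb C^+$ by $\lambda=-w^2$. Then $L=-g_1g_2\ne0$. Fix distinct positive numbers $\lambda_1,\lambda_2,\dots$ with a limit point in $(0,\infty)$.

The $L^3$ argument in the next proof is that of Belinschi and Bercovici; see Mingo and Speicher (2017), Chapter 8.

LEMMA 1. *We have $\Phi(\nu)<\infty$ if and only if some odd $\xi\in L^2(\nu)$ satisfies $\int\xi f_{\lambda_j}d\nu=1$ for all $j$. In that case $\int\xi f_\lambda\,d\nu=1$ on the whole slit plane, $\xi(x)=2\operatorname{Re}g_1(x+i0)+\kappa/x$, and $\int\xi^2d\nu=\Phi(\nu)$. In all cases,*

$$\inf\Big\{\int\Big(\sum_{j\le J}a_jf_{\lambda_j}\Big)^2d\nu:\ J\ge1,\ \sum_{j\le J}a_j=1\Big\}=\frac1{\Phi(\nu)}.\tag{2.3}$$

PROOF. By analyticity, the conditions on $\xi$ are equivalent to

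$$\int\frac{\xi(x)\,d\nu(x)}{w-x}=g_1^2+\frac{\kappa g_1}{w},\qquad w\in\mathbb C^+,\tag{2.4}$$

and (2.4) determines $\xi$.

Suppose that $\xi$ exists. For $\lambda>0$ we have $\kappa M\le L=\int\xi h_\lambda\,d\nu\le\|\xi\|_{L^2(\nu)}M^{1/2}$. So $\int x^{-2}d\nu<\infty$ if $\kappa>0$. Thus $\xi_0=\xi-\kappa/x$ lies in $L^2(\nu)$ and satisfies (2.4) with right side $g_1^2$. Take imaginary parts at $w=u+i\eta$ and apply Cauchy–Schwarz to get

$$4(\operatorname{Re}g_1)^2y_1\le\int\xi_0^2\,\frac{\eta}{|w-x|^2}\,d\nu .$$

A contour shift gives $\int g_1^3\,du=0$, so $3\int(\operatorname{Re}g_1)^2y_1\,du=\int y_1^3\,du$. Hence $\int y_1^3\,du$ is bounded as $\eta\downarrow0$, and $\nu$ has a density in $L^3$.

Conversely, suppose that $\Phi<\infty$. Then $g_1$ is in the Hardy space $H^3$, and $g_1^2\in H^{3/2}$ is the Cauchy transform of $-\pi^{-1}\operatorname{Im}g_1^2=\xi_0\rho$, where $\xi_0=2\operatorname{Re}g_1$. This gives (2.4). The identity $\int g_1^3=0$ on the real line gives $\int\xi_0^2d\nu=(4\pi^2/3)\int\rho^3$. When $\kappa>0$, the cross term is $\int\xi_0x^{-1}d\nu=\lim_{\lambda\downarrow0}\lambda M^2=0$. So $\int\xi^2d\nu=\Phi$.

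The infimum in (2.3) is positive exactly when $\sum a_jf_{\lambda_j}\mapsto\sum a_j$ is a well defined bounded functional, and it is then the reciprocal of the squared norm of that functional. The Riesz theorem gives (2.3). □

**3. Ridge residuals.**

3.1. *Leaving out one element.* Let $G_\lambda=(D'D+\lambda I)^{-1}D'$. The residual $\widehat\varepsilon(\lambda)=A_{11}-B_1G_\lambda C_1$ depends only on

$$Y=\begin{pmatrix}A_{11}&B_1\\C_1&D\end{pmatrix}.$$

Put $P=(YY'+\lambda I)^{-1}$, $Q=(Y'Y+\lambda I)^{-1}$ and $R=h_\lambda(Y)$. Form $\mathcal Y$ from $Y$ as $\mathcal X$ was formed from $X$. Let $N$ be the $2\times2$ block of $(w-\mathcal Y)^{-1}$ indexed by the first row and the first column of $Y$.

LEMMA 2. *For every real matrix $Y$ and every $\lambda$ in the slit plane,*

$$\widehat\varepsilon(\lambda)=-\frac{R_{11}}{\det N}=\frac{R_{11}}{\lambda P_{11}Q_{11}+R_{11}^2}.\tag{3.1}$$

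PROOF. From $(w-\mathcal Y)^{-1}=-(w+\mathcal Y)(\mathcal Y^2+\lambda)^{-1}$ we get $N=-\left(\begin{smallmatrix}wP_{11}&R_{11}\\R_{11}&wQ_{11}\end{smallmatrix}\right)$. The Schur complement formula gives

$$N^{-1}=\begin{pmatrix}w+wB_1(D'D+\lambda)^{-1}B_1'&-\widehat\varepsilon(\lambda)\\-\widehat\varepsilon(\lambda)&w+wC_1'(DD'+\lambda)^{-1}C_1\end{pmatrix}.\tag{3.2}$$

Now compare off-diagonal entries. □

3.2. *Sampling without rotation.* Random subsets of an incoherent matrix behave like rotated corners. For earlier results of this kind see Anderson and Farrell (2014).

LEMMA 3. *Under* (U), *the singular value laws of $D$ and $Y$ converge in probability to the $\nu$ of Theorem 1, and for $w\in\mathbb C^+$,*

$$\mathbb E\sum_{i,j}\Big|\big[(w-\mathcal Y)^{-1}-\operatorname{diag}(g_1I,\ c^{-1}g_2I)\big]_{ij}\Big|^4=o(p).\tag{3.3}$$

PROOF. Call a random matrix $W$ of bounded operator norm *negligible* if $\mathbb E\sum|W_{ij}|^4=o(p)$. This holds whenever $\mathbb E\|W\|_F^2=o(p)$, and it is preserved by sums and by bounded diagonal factors.

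Let $\Pi$ be the diagonal indicator of the rows and columns of $Y$. Changing $o(p)$ entries of $\Pi$ changes $(\Pi\mathcal X\Pi)^k$ negligibly. So we may take those entries independent, with $\mathbb E\Pi$ a block scalar. Put $\Delta=\Pi-\mathbb E\Pi$.

Every polynomial in $\mathcal X$ and block scalars is a block scalar plus a *small* polynomial, meaning one whose entries tend uniformly to zero. Every polynomial in $\Pi$ and block scalars has the form $S_0+S_1\Delta$ with $S_0,S_1$ block scalars. Centering the factors repeatedly therefore writes $(\Pi\mathcal X\Pi)^k$ as $S_0+S_1\Delta$ plus finitely many words

$$W=W_0\Delta W_1\Delta\cdots\Delta W_\ell,\qquad\text{with all }W_i\text{ small},$$

multiplied by bounded diagonal matrices. Here $S_0$ and $S_1$ depend only on $k,F,c,\alpha,\beta$. We show by induction on $\ell$ that these words are negligible. The case $\ell=0$ is clear.

A bounded change in $\Delta_{tt}$ changes $W$ by finitely many terms $\theta\,Ue_te_t'V$. Here $\theta$ is a bounded scalar, $U=W_0\Delta\cdots W_a$ is a shorter word, and $V$ is a final segment of $W$. The fourth central moment of a function of independent Bernoulli variables is at most $K\mathbb E(\sum_t\mathrm{osc}_t^2)^2$, where $\mathrm{osc}_t$ is the effect of flipping variable $t$ [Boucheron et al. (2005)]. Hence, by Cauchy–Schwarz and induction,

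$$\sum_{i,j}\mathbb E|W_{ij}-\mathbb EW_{ij}|^4\le K\sum_{U,V}\mathbb E\sum_{i,j}\Big(\sum_tU_{it}^2V_{tj}^2\Big)^2\le K\sum_U\mathbb E\sum_{i,t}U_{it}^4=o(p).$$

For the mean, write $W=W_0\Delta\overline W$. Row $t$ of $\mathbb E(\Delta\overline W)$ would vanish if $\Delta_{tt}$ were set to zero inside $\overline W$. So its length is at most $K\sum_U\mathbb E|U_{tt}|$, where $U$ runs over initial words of $\overline W$. By induction $\|\mathbb EW\|_F^2=o(p)$, and so $W$ is negligible.

Thus $\mathcal Y^k$ is a block scalar plus a negligible matrix. Applying this conclusion to a rotated copy of $X$ and taking traces identifies the two scalars, for $k\ge1$, as $\int x^kd\nu$ and $c^{-1}\int x^kd\nu$. Uniform polynomial approximation of $(w-x)^{-1}$ finishes the proof. □

3.3. *The limiting error.*

LEMMA 4. *Assume* (R) *or* (U). *For every finite signed measure $\mu$ with compact support in the slit plane,*

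$$p\,\mathbb E\Big|\int\widehat\varepsilon(\lambda)\,d\mu(\lambda)\Big|^2\to c\int\Big|\int f_\lambda(x)\,d\mu(\lambda)\Big|^2d\nu(x).\tag{3.4}$$

*Under* (R), *each moment of $\sqrt p\,|\widehat\varepsilon(\lambda)|$ is bounded for large $p$, and $\mathbb EN^{-1}\to\operatorname{diag}(1/g_1,c/g_2)$.*

PROOF. Let $\Pi_T$ be the spectral projection of $\mathcal Y^2$ on $[0,T^2]$. It is block diagonal, and

$$-\operatorname{Im}(w-\mathcal Y)^{-1}\ge\frac{\operatorname{Im}w}{(|w|+T)^2}\,\Pi_T .$$

So $\|N^{-1}\|$ is at most $K$ divided by the smaller of the two diagonal entries of $\Pi_T$ that correspond to $N$. Under (U) we choose $T$ so that $\Pi_T=I$. Under (R) we choose $T$ so that $X$, and hence $Y$, has at most $p/2$ singular values above $T$. Each of the two entries is then the squared length of the projection of a uniform unit vector on a fraction of the coordinates that is bounded below. So $\|N^{-1}\|$ has bounded moments.

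By (3.1),

$$\widehat\varepsilon(\lambda)-cf_\lambda(Y)_{11}=-R_{11}\Big(\frac1{\det N}-\frac{c}{g_1g_2}\Big).\tag{3.5}$$

Under (R) the singular vectors of $Y$ are uniform and independent of its singular values. So $\sqrt p\,R_{11}$ has bounded moments, and $N\to\operatorname{diag}(g_1,g_2/c)$ in probability. This proves the last sentence of the lemma and shows that (3.5) has mean square $o(1/p)$.

Under (U), exchangeability bounds that mean square by

$$\frac K{p^2}\,\mathbb E\sum_{i,j}|R_{ij}|^2\big(|wP_{ii}+g_1|^2+|wQ_{jj}+g_2/c|^2+|R_{ij}|^2\big).$$

The rows and columns of $R$ have bounded length, so this is $o(1/p)$ by (3.3).

All the bounds are uniform on compact sets of $\lambda$, so we may integrate against $\mu$. Finally, for bounded continuous odd $f$, exchangeability gives $p\,\mathbb E|f(Y)_{11}|^2\to c^{-1}\int|f|^2d\nu$. □

**4. Cross-validating the SVD.** Let $\widehat D^{[\tau]}$ keep the terms of the SVD of $D$ with singular value above $\tau>0$. When $\nu\{\tau\}=0$, its rank $k$ satisfies $k/p\to\nu\{|x|>\tau\}$ in probability. By the residue theorem,

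$$\frac1{2\pi}\int_{-\pi}^{\pi}h_{\tau^2e^{i\theta}}(x)\,d\theta=\frac{1_{x>\tau}}{x},\qquad 0<x\ne\tau.\tag{4.1}$$

So the SVD residual is the average of the ridge residuals over a circle of complex penalties, unless $\tau$ is a singular value of $D$. With Lemma 2 applied to $Y=X$, this expresses all $mn$ of Gabriel's residuals at threshold $\tau$ through a single SVD. It also leads to the limiting BCV curve.

THEOREM 2. *Assume* (R) *or* (U), *and let $\tau>0$ with $\nu\{\tau\}=0$. The limit*

$$f^{[\tau]}=\lim_{\eta\downarrow0}\frac1{2\pi}\int_{|\theta|\le\pi-\eta}f_{\tau^2e^{i\theta}}\,d\theta$$

*exists in $L^2(\nu)$, and*

$$\mathcal R\big(B(\widehat D^{[\tau]})^+C\big)\to c\int(f^{[\tau]})^2\,d\nu.\tag{4.2}$$

PROOF. Let $\mu_\eta$ be the probability measure consisting of $d\theta/2\pi$ on the indicated arc and a mass $\eta/\pi$ at $\lambda=\tau^2$. Put $b_\eta(x)=x^{-1}1_{x>\tau}-\int h_\lambda(x)\,d\mu_\eta$.

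By (4.1), for $x\ne\tau$ this is the integral of $(h_\lambda-h_{\tau^2})\,d\theta/2\pi$ over the omitted arc. Hence $(1+x^2)b_\eta(x)\to0$ uniformly outside any neighborhood of $\tau$. It is also uniformly bounded near $\tau$. Indeed, $b_\eta$ is real, and on the circle

$$\operatorname{Re}h_\lambda(x)=\frac1{2x}\Big(1+\frac{x^4-\tau^4}{|x^2+\lambda|^2}\Big),$$

where the last fraction is a Poisson kernel up to sign.

The squared Frobenius distance between $B(\widehat D^{[\tau]})^+C$ and $\int BG_\lambda C\,d\mu_\eta$ is at most

$$\|B(D'D+I)^{-1/2}\|^2\,\|(DD'+I)^{-1/2}C\|^2\sum_k(1+\sigma_k^2)^2b_\eta(\sigma_k)^2.\tag{4.3}$$

Under (U) the two operator norms are bounded. Under (R) they have bounded moments. To see this, split $X$ into its top $\lfloor p/2\rfloor$ terms and a remainder of norm at most $T$. The top terms have a uniformly oriented column space. Restriction to the retained rows multiplies lengths in that space by at least $\varsigma$, the smallest singular value of a $p\times\lfloor p/2\rfloor$ corner. Thus $|Bv|\le(|Dv|+2T|v|)/\varsigma$ for all $v$, and the corner bound applies. The same argument works for $C$.

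So $p/(rs)$ times the mean of (4.3) tends to zero as $p\to\infty$ and then $\eta\downarrow0$. Lemma 4 applied to $\mu_\eta-\mu_{\eta'}$ now shows that $\int f_\lambda\,d\mu_\eta$ is Cauchy in $L^2(\nu)$. Applied to $\mu_\eta$, it gives (4.2). □

**5. The best predictor.** Lemmas 1 and 4 suggest combining ridge inverses. Compute $\widehat f_{\lambda_j}$ as in Section 2.3, using the singular value law $\widehat\nu$ of $D$ for $\nu$ and $q/p$ for $c$. Let $\widehat\Gamma$ be the $J\times J$ matrix with entries $\int\widehat f_{\lambda_j}\widehat f_{\lambda_k}d\widehat\nu$, and put

$$\widehat a=\frac{(\widehat\Gamma+I/J)^{-1}\mathbf 1}{\mathbf 1'(\widehat\Gamma+I/J)^{-1}\mathbf 1},\qquad \widehat A_J=B\Big(\sum_{j=1}^J\widehat a_jG_{\lambda_j}\Big)C.$$

The weights use only the singular values of $D$, and they may be negative.

THEOREM 3. (a) *Under* (R) *or* (U), $\ \lim_{J\to\infty}\lim_{p\to\infty}\mathcal R(\widehat A_J)=c/\Phi(\nu)$.

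(b) *Under* (R), *every sequence of entrywise predictors has $\liminf\mathcal R\ge c/\Phi(\nu)$, even if $\phi$ depends on the unrotated matrix $X$.*

(c) *Let $\|X\|$ be bounded, and fix a sequence of entrywise predictors. There is an incoherent sequence with the same singular values as $X$ on which, under* (U), *$\liminf\mathcal R\ge c/\Phi(\nu)$.*

PROOF OF (a). At least half the singular values of $D$ are bounded. So for fixed $J$, both $\widehat\Gamma$ and $\widehat a$ are bounded, and they converge in probability to their analogues $\Gamma$ and $a$ for $\nu$.

Replacing $\widehat a$ by $a$ changes $\mathcal R$ by $o(1)$. Under (R) this follows from the moment bounds in Lemma 4. Under (U) it follows from $\|A-BG_{\lambda_j}C\|_F^2\le Kp$. Hence $\mathcal R(\widehat A_J)\to c\,a'\Gamma a$ by (3.4).

The vector $a$ minimizes $a'\Gamma a+|a|^2/J$ subject to $\sum a_j=1$. Comparing it with any fixed finite weight vector and using (2.3) gives $a'\Gamma a\to1/\Phi$. □

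Parts (b) and (c) are proved in Section 7.

COROLLARY 1. *If $\nu$ has a positive Hölder continuous density near $\tau>0$, then the limit in* (4.2) *is strictly larger than $c/\Phi(\nu)$.*

PROOF. If $\Phi<\infty$, then $\int\xi f^{[\tau]}d\nu=1$ by Lemma 1. So the limit is at least $c/\Phi$, with equality only if $f^{[\tau]}=\xi/\Phi$. If $\Phi=\infty$, equality requires $f^{[\tau]}=0$. By Privalov's theorem $g_1$ is Hölder continuous up to the real line near $\pm\tau$. So in either case equality would make $f^{[\tau]}$ agree near $\tau$ with a continuous function.

However, $1/L(\tau^2e^{i\theta})$ tends at a Hölder rate to some $\ell\ne0$ as $\theta\uparrow\pi$. Up to a term continuous at $\tau$, the function $f^{[\tau]}(x)$ therefore equals

$$\frac x\pi\operatorname{Re}\Big(\ell\int_0^\pi\frac{d\theta}{x^2+\tau^2e^{i\theta}}\Big)=\frac{\operatorname{Re}\ell}{x}\,1_{x>\tau}-\frac{\operatorname{Im}\ell}{\pi x}\log\frac{|x^2-\tau^2|}{x^2+\tau^2}.$$

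This either jumps or is unbounded at $\tau$. □

**6. Exact prediction.** The self-consistency lemma gives zero error when $D$ has the same rank as $X$. There is a second way to get zero error. If $X$ is orthogonal and $B$ is square and invertible, then $B'A+D'C=0$ and $B'B=I-D'D$, so

$$A=-B(I-D'D)^{-1}D'C.$$

Here $X$ has full rank, and what helps is a repeated singular value. In the limit these are the only two mechanisms.

THEOREM 4. *The optimal error $c/\Phi(\nu)$ is zero if and only if*

(i) *$F(0,\infty)\le1$, or*

(ii) *$F\{x_0\}\ge\alpha+\beta$ for some $x_0>0$.*

Condition (i) says that the limiting rank is at most $p$. Condition (ii) says that a nonzero singular value has limiting multiplicity at least $r+s$. We call the problem *regular* when neither holds. Lemma 6 below shows that $\Phi<\infty$ in the regular case.

PROOF OF SUFFICIENCY. Suppose that $\Phi<\infty$. Hölder's inequality on a short interval around $x$, with a trivial bound elsewhere, gives

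$$g_1(x+i\eta)=o(\eta^{-1/3})\quad\text{as }\eta\downarrow0,\text{ for every real }x.\tag{6.1}$$

Assume (i) and take $w=i\eta$. By symmetry $g_j=-iy_j$, and $\zeta=-\omega_1\omega_2\ge\alpha\beta/(y_1y_2)$. Equation (2.2) gives

$$\eta y_1=1-\int\frac{x^2}{\zeta+x^2}\,dF\ge K^{-1}\min(1,\zeta).$$

As $\eta y_1\to0$, the product $\eta y_1^2y_2$ stays away from zero. If $\kappa=0$, this contradicts (6.1). If $\kappa>0$, then $\int x^{-2}d\nu<\infty$ gives $y_1=O(\eta)$ and $y_2=O(1/\eta)$, again a contradiction.

Assume (ii) and take $w=x_0+i\eta$. Write $(\alpha_1,\alpha_2)=(\alpha,\beta)$ and $H(x)=\left(\begin{smallmatrix}\omega_1&-x\\-x&\omega_2\end{smallmatrix}\right)^{-1}$. Equation (2.2) says that $g_j$ equals $\int H(x)_{jj}\,dF$ plus a nonnegative multiple of $1/\omega_j$. Take imaginary parts and keep only the atom. With $H=H(x_0)$,

$$F\{x_0\}\sum_k|H_{jk}|^2\operatorname{Im}\omega_k\le y_j\le\frac{|g_j|^2}{\alpha_j}\operatorname{Im}\omega_j .$$

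Put $z_j=\omega_j-x_0=i\eta+\alpha_j/g_j$. Multiply by $|z_j|^2/\operatorname{Im}\omega_j$, sum over $j$, and use the arithmetic–geometric mean inequality and (6.1). This gives

$$F\{x_0\}\sum_{j,k}|H_{jk}|^2|z_j||z_k|\le\sum_j\frac{|\alpha_j+i\eta g_j|^2}{\alpha_j}=\alpha+\beta+o(\eta^{2/3}).\tag{6.2}$$

The double sum is the squared Frobenius norm of a matrix similar to $H\operatorname{diag}(z_1,z_2)$. So it is at least the sum of the squared moduli of the eigenvalues. One eigenvalue is $1$, with eigenvector $(1,1)'$. The other is the determinant $(1+x_0/z_1+x_0/z_2)^{-1}$, whose reciprocal is $o(\eta^{-1/3})$ by (6.1). This contradicts (6.2). □

The regular case rests on the fact that the retained subspaces contain no approximate singular pair of $X$.

LEMMA 5. *Let the problem be regular, and let $\mathcal U\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$ be independent uniform subspaces of dimensions $p$ and $q$. There is a $\gamma>0$ such that, with probability tending to one,*

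$$|Xv-xu|+|X'u-xv|\ge\gamma|u|\qquad\text{for all }u\in\mathcal U,\ v\in\mathcal V,\ x\ge0.\tag{6.3}$$

PROOF. For some $\epsilon>0$, at least $(1+\epsilon)p$ singular values of $X$ exceed $\epsilon$. By the corner bound, $|X'u|\ge\gamma_1|u|$ on $\mathcal U$ for some $\gamma_1>0$. For $x\le\gamma_1/2$, the identity

$$xu'(Xv-xu)+(X'u)'(X'u-xv)=|X'u|^2-x^2|u|^2$$

then gives (6.3) with constant $3\gamma_1/4$.

For larger $x$, compactness provides $\ell>0$ and finitely many closed intervals $I\subset(0,\infty)$, one of them unbounded, with two properties. Each has $F(I)<\alpha+\beta$, and each $[x-\ell,x+\ell]$ lies in one of them.

The spectral subspace of $\mathcal X$ for $I$ consists of the vectors $(U_Iz,V_Iz)$, where $U_I$ and $V_I$ hold $k$ singular vectors and $\limsup k/(r+s)<1$. Represent $\mathcal U^\perp$ and $\mathcal V^\perp$ by Gaussian matrices, as in Section 2.2. The distance from $(U_Iz,V_Iz)$ to $\mathcal U\oplus\mathcal V$ is then at least $|Zz|/(K\sqrt p)$, where $Z$ is an $(r+s)\times k$ standard Gaussian matrix. So the smallest angle between the two subspaces is bounded below, with probability tending to one.

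Thus a fixed fraction of the length of $(u,v)$ lies outside the spectral subspace for $I$. There $\mathcal X-x$ multiplies lengths by at least $\ell$, which proves (6.3). □

We will need to enlarge the retained block slightly and to add a little noise. Choose $0<\delta_0<\min(\alpha,\beta)$ so that the problem stays regular when $d=\lfloor\delta p\rfloor$ further rows and columns are retained, for all $\delta\le\delta_0$. Let $D_\delta$ be this $(p+d)\times(q+d)$ corner of $O_LXO_R'$, and let

$$D_{\delta,t}=D_\delta+tZ/\sqrt{p+d},$$

where $Z$ is an independent standard Gaussian matrix.

In law, $D_{\delta,t}$ is a rotated corner of $X$ plus noise. The singular values of that sum almost surely have a nonrandom limiting distribution [Dozier and Silverstein (2007)]. So Theorem 1 and Lemma 4 apply conditionally on the noise. Let $\nu_{\delta,t}$ be the limit for $D_{\delta,t}$, and compute $\Phi(\nu_{\delta,t})$ with aspect ratio $c_\delta=(c+\delta)/(1+\delta)$.

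LEMMA 6. *In the regular case $\Phi(\nu)<\infty$, and $\Phi(\nu_{\delta,t})\to\Phi(\nu)$ as $(\delta,t)\to(0,0)$.*

PROOF. Apply Lemma 5 with enlargement $\delta_0$. The retained subspaces are nested, so the same $\gamma$ works for all $\delta\le\delta_0$.

We first bound the densities. In this paragraph all symbols refer to the enlarged noisy problem. The noise has operator norm $O(t)$. So for small $t$, (6.3) shows that with probability tending to one every singular pair of the retained block satisfies $|Bv_k|^2+|C'u_k|^2\ge\gamma^2/8$. Put $\varphi(x)=-\operatorname{Im}\,w/(w^2-x^2)>0$. By (3.2),

$$\operatorname{Im}(N^{-1})_{11}\ge\sum_k(B_1v_k)^2\varphi(\sigma_k),\qquad \operatorname{Im}(N^{-1})_{22}\ge\sum_k(C_1'u_k)^2\varphi(\sigma_k).$$

Sum over the held out rows and columns, take expectations and use Lemma 4. Since $\int\varphi\,d\nu=y_1$,

$$\frac{\gamma^2}{8}\,y_1\le\alpha\operatorname{Im}\frac1{g_1}+\beta\operatorname{Im}\frac c{g_2}\le\frac{\alpha+c\beta}{y_1}.$$

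Hence $y_1$ is bounded on $\mathbb C^+$. The laws $\nu_{\delta,t}$, including $\nu=\nu_{0,0}$, therefore have uniformly bounded densities $\rho_{\delta,t}$.

Next, $\nu_{\delta,t}\to\nu$ weakly, by interlacing and Weyl's inequality. If $c=1$, then $c_\delta=1$ and the second term of (1.2) is absent. If $c>1$, take $v=0$ and $x=0$ in (6.3), and apply the corner bound to the choice of columns. This shows that for small $t$ the supports stay uniformly away from zero. So the second term of (1.2) is finite and converges.

It remains to show that the densities do not oscillate. By Theorem 1, $\sqrt{w\omega_1(w)}$ is a one-to-one analytic map of $\mathbb C^+$ into itself, for each $(\delta,t)$. These maps converge locally uniformly as $(\delta,t)\to(0,0)$. Transferred to the unit disc, they have Taylor coefficients with $\sum_kk|a_k|^2\le1$, because their images have area at most $\pi$. So they converge in $H^2$.

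Every sequence $(\delta,t)\to(0,0)$ thus has a subsequence along which the boundary values converge almost everywhere. The limiting $g_1$ has finite nonzero boundary values almost everywhere. Solving $\omega_1=w+\alpha/g_1$ for $g_1$ therefore gives $\rho_{\delta,t}\to\rho$ almost everywhere along the subsequence. Scheffé's lemma and the uniform bound give convergence in $L^3$. □

This completes the proof of Theorem 4.

**7. The lower bound.** We work under (R) and may assume that the problem is regular, since otherwise the bound is zero. With Gaussian noise the Fisher information can be computed. A little noise might, however, destroy information that an exact observer could use. We rule that out by comparing entropies.

A random matrix is *invariant* if its law is unchanged by orthogonal multiplication on either side. Write $\mathcal I$ for the average over entries of the Fisher information for location, and $\operatorname{Ent}$ for differential entropy.

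7.1. *With Gaussian noise.* The next lemma is equivalent to the denoising formula cited in Section 1.1. We prove it because we need it with no bound on the operator norm.

LEMMA 7. *Let $W$ be an invariant $p\times q$ matrix, bounded for each $p$, and let $Y=W+tZ/\sqrt p$ with $t>0$ and $Z$ an independent standard Gaussian matrix. If the singular value law of $Y$ tends to $\nu$ in probability, then $\mathcal I(Y)/p\to\Phi(\nu)/c$.*

PROOF. The negative score of $Y$ is

$$\Xi=\frac{p}{t^2}\big(Y-\mathbb E(W\mid Y)\big)=\frac{\sqrt p}{t}\,\mathbb E(Z\mid Y).$$

By invariance, $\Xi=p\sum_k\xi_ku_kv_k'$ in the singular vectors of $Y$. Gaussian norm bounds give $(\max_k|\xi_k|-K)_+\to0$ in $L^2$. Also, $\mathbb E(W\mid Y)$ is the gradient of a convex invariant function of $Y$, namely a multiple of a log Laplace transform. So the numbers $\sigma_k-t^2\xi_k$ are nonnegative and ordered like the $\sigma_k$.

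The differential of $h_\lambda(Y)$ is $\lambda P\,dY\,Q-R\,dY'R$, so its divergence is $\lambda\operatorname{tr}P\operatorname{tr}Q-\|R\|_F^2$ for $\lambda>0$. Gaussian integration by parts gives, for smooth bounded $V(Z)$ with bounded derivative,

$$\mathbb E(\langle Z,V\rangle-\operatorname{div}V)^2\le\mathbb E\|V\|_F^2+\mathbb E\|\nabla V\|_F^2.$$

Take $V=h_\lambda(Y)$ and condition on $Y$. Then $\langle\Xi,h_\lambda(Y)\rangle$ differs from the divergence by $O(p)$ in $L^2$, and hence

$$\frac1p\sum_k\xi_kh_\lambda(\sigma_k)\to L(\lambda)\quad\text{in probability}.\tag{7.1}$$

Cauchy–Schwarz and (2.3) now give $\Phi(\nu)<\infty$, so $\nu$ has no atoms.

From any subsequence, extract one along which all these limits hold almost surely, for every $\lambda_j$, and fix an outcome. Interpolate the $\xi_k$ by a uniformly bounded odd function $\xi^{(p)}$ with $x-t^2\xi^{(p)}(x)$ nondecreasing. By Helly's theorem, further subsequences converge at the continuity points of a limit $\xi$. Monotonicity and the absence of atoms let us pass to the limit in (7.1) and in $p^{-1}\sum\xi_k^2$. So $\xi$ is the function of Lemma 1, and $p^{-1}\sum\xi_k^2\to\Phi(\nu)$. Uniform integrability gives $\mathcal I(Y)/p=q^{-1}\mathbb E\sum\xi_k^2\to\Phi(\nu)/c$. □

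7.2. *Without noise.* The next proof uses integration by parts in the manner of the Malliavin calculus.

LEMMA 8. *In the regular case there is a law $\mathbb P^*\le(1+o(1))\mathbb P$ for the rotations under which $D$ is invariant, has finite entropy, and satisfies*

$$\operatorname{Ent}(D+tZ/\sqrt p)\le\operatorname{Ent}(D)+Kt^2p^2\qquad\text{for all }t>0.$$

PROOF. We may take $X$ block diagonal, with a $k\times k$ block holding the singular values above $T$ and a remaining block $X_0$. Choose a continuity point $T$ of $F$ so large that $F(T,\infty)<\min(\alpha,\beta)$ and that $X_0$, with the same $p$ and $q$, is regular.

Write $D=\Psi'X\Omega$ with uniform frames $\Psi$ and $\Omega$. Let $\Psi_0$ and $\Omega_0$ be their rows belonging to $X_0$. These have independent uniform column spaces, and their smallest singular values are bounded below by the corner bound.

Rotating $\Psi_0$ and $\Omega_0$ from the left preserves the law of the frames. Let $\Theta=(\Theta^L,\Theta^R)$ be a pair of skew-symmetric generators, with the Frobenius norm. The derivative of $D$ along $\Theta$ is

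$$\mathcal T\Theta=\Psi_0'(X_0\Theta^R-\Theta^LX_0)\Omega_0 .$$

With $W=\Psi_0H\Omega_0'$, the adjoint of $\mathcal T$ is

$$\mathcal T^*H=\tfrac12\big(X_0W'-WX_0',\ X_0'W-W'X_0\big).$$

Let $(x_j,u_j,v_j)$ be singular triples of $X_0$, with the $v_j$ a complete orthonormal basis and $u_j=0$ when $x_j=0$. Apply (6.3) for $X_0$ with $u=Wv_j$, $v=W'u_j$ and $x=x_j$. The two vectors on its left side are $(X_0W'-WX_0')u_j$ and $(X_0'W-W'X_0)v_j$. Square and sum over $j$. With probability tending to one, the smallest singular value of $\mathcal T^*$ is therefore at least some $\gamma_2>0$.

Let $\chi$ be a piecewise linear function of that singular value, equal to $0$ below $\gamma_2/2$ and to $1$ above $\gamma_2$. Define $d\mathbb P^*=\chi^2d\mathbb P/\mathbb E\chi^2$. Right rotations of the frames do not change $\chi$, so $D$ stays invariant.

Fix $H$ with $\|H\|_F=1$. On the support of $\chi$ put $V=\mathcal T^*(\mathcal T\mathcal T^*)^{-1}H$. This field is bounded, and it moves $D$ in direction $H$. Let $\partial_a$ be the derivatives along an orthonormal basis $\Theta_a$ of generators.

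Each $\partial_a$ inserts one factor from $\Theta_a$ into the formula for $\mathcal T$ or $\mathcal T^*$, beside factors of bounded operator norm. For any matrix $S$ we have $\sum_a\|\Theta_a^LS\|_F^2\le Kp\|S\|_F^2$, and likewise for $\Theta_a^R$. So $\sum_a\|(\partial_a\mathcal T)\Theta\|_F^2\le Kp\|\Theta\|_F^2$, and likewise for $\mathcal T^*$. With $H_1=(\mathcal T\mathcal T^*)^{-1}H$,

$$\partial_aV=(\partial_a\mathcal T^*)H_1-\mathcal T^*(\mathcal T\mathcal T^*)^{-1}\big[(\partial_a\mathcal T)V+\mathcal T(\partial_a\mathcal T^*)H_1\big].$$

Hence $\sum_a\|\partial_aV\|_F^2\le Kp$. Also $\sum_a(\partial_a\chi)^2\le K$, because $\mathcal T^*$ is Lipschitz in operator norm.

For a Lipschitz field $U=\sum_aU^a\Theta_a$, put $\operatorname{div}U=\sum_a\partial_aU^a$. Two integrations by parts, first for smooth $U$ and then by approximation, give

$$\mathbb E(\operatorname{div}U)^2=\mathbb E\sum_{a,b}\big(\partial_aU^b\,\partial_bU^a-U^a[\partial_a,\partial_b]U^b\big)\le2\,\mathbb E\sum_a\|\partial_aU\|_F^2+Kp\,\mathbb E\|U\|_F^2 .$$

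For the inequality, note that $\sum_aU^a[\partial_a,\partial_b]$ is, up to sign, the derivative along $[U,\Theta_b]$, and that $\sum_b\|[U,\Theta_b]\|_F^2\le Kp\|U\|_F^2$. For smooth $\varphi$,

$$\mathbb E\big(\chi^2\partial_H\varphi(D)\big)=-\mathbb E\Big(\chi\varphi(D)\Big[\operatorname{div}(\chi V)+\sum_aV^a\partial_a\chi\Big]\Big).$$

Taking $U=\chi V$ above, we conclude that

$$\big(\mathbb E^*\partial_H\varphi(D)\big)^2\le Kp\,\mathbb E^*\varphi(D)^2.$$

Adding independent noise preserves this inequality. So $\mathcal I(D+\sqrt uZ)\le Kp$ under $\mathbb P^*$, for every $u>0$. De Bruijn's identity says that $\operatorname{Ent}(D+\sqrt uZ)$ has derivative $pq\,\mathcal I(D+\sqrt uZ)/2$ in $u$. Integrate up to $u=t^2/p$. At $u=0$, use the upper semicontinuity of entropy under weak convergence with converging second moments. The entropy of $D$ is then bounded below, and it is bounded above because $D$ is bounded. □

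7.3. *Proof of Theorem 3, parts* (b) *and* (c). Fix $0<\delta\le\delta_0$. The enlarged corner $D_\delta$ consists of a $d\times d$ block $A_\delta$ of $A$ and the remaining entries, which we call $O_\delta$. Put

$$\mathcal R_\delta=\liminf_{p\to\infty}\frac p{d^2}\,\mathbb E\|A_\delta-\mathbb E(A_\delta\mid O_\delta)\|_F^2 .$$

Apply Lemma 8 to $D_\delta$ and work under its law $\mathbb P^*$. Split $D_{\delta,t}$ into $A_{\delta,t}$ and $O_{\delta,t}$ in the same way. Noise cannot lower the entropy of $O_\delta$, so

$$\begin{aligned}\operatorname{Ent}(A_\delta\mid O_\delta)&=\operatorname{Ent}(D_\delta)-\operatorname{Ent}(O_\delta)\\&\ge\operatorname{Ent}(A_{\delta,t}\mid O_{\delta,t})-Kt^2p^2\\&\ge\frac{d^2}2\log\frac{2\pi e}{\mathcal I(D_{\delta,t})}-Kt^2p^2.\end{aligned}$$

The last step uses the inequality $\operatorname{Ent}\ge(k/2)\log(2\pi e/\mathcal I)$ in dimension $k$ [Stam (1959)], conditionally on $O_{\delta,t}$, followed by Jensen's inequality. By invariance, all entries have the same Fisher information.

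A prediction from $O_\delta$ with mean squared error $v$ per entry forces $\operatorname{Ent}(A_\delta\mid O_\delta)\le(d^2/2)\log(2\pi ev)$. Because $\mathbb P^*\le(1+o(1))\mathbb P$, errors under $\mathbb P^*$ are at most $1+o(1)$ times those under $\mathbb P$, and $D_{\delta,t}$ still has limit $\nu_{\delta,t}$. Lemma 7 therefore gives

$$\mathcal R_\delta\ge\frac{c_\delta}{(1+\delta)\,\Phi(\nu_{\delta,t})}\,e^{-K_\delta t^2},$$

where $K_\delta$ does not depend on $t$. Let $\delta\downarrow0$, with $t\downarrow0$ so fast that $K_\delta t^2\to0$. By Lemma 6,

$$\liminf_{\delta\downarrow0}\mathcal R_\delta\ge c/\Phi(\nu).\tag{7.2}$$

An entrywise predictor of $A_\delta$ is a function of $O_\delta$, and by exchangeability its error per entry is the same on $A_\delta$ as on $A$. This proves (b).

For (c), let $\mathcal G$ be the set of rotations of $X$ for which, for all $k\le p$, every entry of $\mathcal X^k$ is within $p^{-1/4}\|X\|^k$ of its mean under rotation. This set is invariant under row and column permutations, and any sequence chosen from these sets is incoherent. By concentration on the sphere, $\mathcal G$ has probability tending to one.

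Let $\mathcal R^*$ be the supremum over $\mathcal G$ of the unrotated error of the given predictor. Project its prediction of $A_\delta$ onto the convex set of matrices of operator norm at most $\|X\|$. This does not increase the error, and it makes the contribution from outside $\mathcal G$ negligible. Hence $\mathcal R_\delta\le\liminf\mathcal R^*$. Now use (7.2) and choose matrices that nearly attain $\mathcal R^*$. □

**8. Discussion.** For large rotated or incoherent matrices, the expected BCV error of the SVD is a functional of one distribution, the singular value law of the retained block. So is the best error of an entrywise predictor, in the senses of Theorem 3. The holdout size acts on this law through (2.2). Since retaining more data cannot hurt the best predictor, Theorem 3 also gives a statistical reason for a rectangular form of the monotonicity found by Shlyakhtenko and Tao (2022).

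The results have three limits. First, they concern the leading term of the expected error. A fixed number of weak factors changes that error only at order $1/p$, which is the scale studied by Perry (2009). Second, incoherence excludes strong factors and unequal row or column scales. Rotation allows these, but it discards structure such as nonnegativity that a special method could use.

Third, the lower bound is for entrywise predictors. Inequality (7.2) shows that sharing information among $o(p)$ held out rows and columns gains nothing. A method that uses all of $B$ and $C$ for every entry may do better, and we have not found its optimal error.
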